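# Memorizing Pre-trained Diffusion Models in the Few-shot Phase: Double Descent and the Cost in Shots

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-shot diffusion model freezes a pre-trained latent score and fits a linear encoder and decoder to $n$ target samples. We ask how accurately it learns the ground-truth parameter when the frozen model has memorized its $N$ source samples. For smooth latent densities on a sphere of dimension $m\ge5$, we prove upper and lower bounds that match, logarithms included. The error is not monotone in $N$. For a generic latent, it falls to $n^{-1/3}$ at $N=n^{m/6}$, rises to $n^{-1/4}$ at $N=n^{m/4}$, and afterwards improves only logarithmically. Reaching the rate $n^{-1/2}$ of a great pre-trained model takes exponentially many source samples. As $N\to\infty$ with $n$ fixed, fine-tuning returns an exact draw from the Bayes posterior. The results also give the statistical rate of closest-point registration of two independent samples on a sphere.

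## 1 Introduction

Personalizing a diffusion model means adapting a few of its parameters to a few images, so the result depends on what the frozen part has learned. The paper *Evaluating the Role of Great Pre-trained Diffusion Models in Few-shot Phase* [S] studies this dependence. Its experiments show that an overfitted model still reproduces source images after fine-tuning.

The theory in [S] represents a bad model by a Gaussian mixture with a wrong mean. In its example, a larger pre-training error gives a larger few-shot error. For limited data, it proposes an additive error: one term decreasing in the number $N$ of source samples, plus $n^{-1/2}$ for $n$ target samples. An overfitted model differs from a mixture with a wrong mean, because it approaches the truth at large scales while remaining wrong at small scales. This leads to the following question.

*Can a pre-trained model that only memorizes still learn the ground-truth parameter, and does memorizing more data help?*

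It can learn the parameter, but more data can hurt. Our results are as follows.

- We determine the order of the few-shot error for all subexponential $N$. Between $N=n^{m/6}$ and $N=n^{m/4}$, it **increases** from $n^{-1/3}$ to $n^{-1/4}$.
- Beyond this peak, the error is of order $(n\log(N^{4/m}/n))^{-1/4}$. Hence no bound of the form $N^{-a}+n^{-1/2}$ holds for a memorizing model. The rate $n^{-1/2}$ returns when $N$ is exponential in $n$.
- With unlimited memorized data, fine-tuning samples from the Bayes posterior.

## 2 Related Work

**Theory of Few-shot Diffusion Models.** The encoder–decoder form of the score is due to Chen et al. (2023). Yang et al. (2024) introduced the shared latent model and proved estimation upper bounds for networks that generalize. Both [S] and Yang et al. (2026) prove local convergence for mixture latents, and Yu and Yu (2026) quantify the cost of freezing a wrong subspace. Exact minimization of the empirical loss is known to cause memorization (Pidstrigach, 2022). We know of no earlier rate, upper or lower, for fine-tuning such a model.

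**When More Is Worse.** Nakkiran et al. (2020) observed double descent in the size of a training set. Springer et al. (2025) and Nwemadji et al. (2026) show that stronger pre-training can harm fine-tuning, through parameter sensitivity and slow dynamics. Our effect is statistical and occurs at the global minimizer.

**Nearest-neighbor Objectives.** Our loss is the one minimized by the iterative closest point method (Besl and McKay, 1992), whose error formulas usually concern sensor noise (Censi, 2007). It also appears in implicit maximum likelihood (Li and Malik, 2018). Its expectation involves a power of the density (Thiede and Brahma, 2019), and its $N^{-2/m}$ bias parallels that of matching estimators (Abadie and Imbens, 2006). In classical simulation estimators, extra draws reduce the error (Pakes and Pollard, 1989). Our treatment of large $N$ borrows the random energy picture of Derrida (1981) and the double-sum idea of Pickands (1969).

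## 3 Preliminaries

We use the variance preserving process $x_t=e^{-t}x_0+\sigma_t\xi$, where $\sigma_t^2=1-e^{-2t}$ and $\xi$ is standard Gaussian.

### 3.1 The Two Phases with a Memorizing Model

**Assumption 3.1.** Source and target data have the forms $A_sz$ and $Az$, where $A_s,A\in\mathbb R^{D\times d}$ have orthonormal columns. The latent $z$ has a positive $C^\infty$ density $q$ on the unit sphere $\mathbb S^m$, with $m=d-1\ge5$. The only $R\in O(d)$ with $q\circ R=q$ is $R=I$.

The last condition makes $A$ identifiable. An example is a generic Gaussian mixture with at least $d$ modes, conditioned on the sphere.

In the pretraining phase, the model memorizes independent latents $z_1,\dots,z_N\sim q$. Its latent network is the exact denoiser of their empirical law:
$$\mathbf f(y,t)=\mathbb E[e^{-t}z\mid e^{-t}z+\sigma_t\xi=y],\qquad z\sim\mathrm{Unif}\{z_1,\dots,z_N\}.$$

The few-shot phase receives shots $Ax_1,\dots,Ax_n$, with fresh independent $x_i\sim q$. As in [S], it freezes $\mathbf f$, sets $s_V(x,t)=(V\mathbf f(V^\top x,t)-x)/\sigma_t^2$, and minimizes
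$$\mathcal L_\delta(V)=\sum_{i=1}^n\int_\delta^T\mathbb E\,\big|\xi/\sigma_t+s_V(e^{-t}Ax_i+\sigma_t\xi,t)\big|^2\,dt$$
over $V\in\mathbb R^{D\times d}$ with orthonormal columns. Memorization is complete when the early stopping time $\delta$ tends to zero.

**Lemma 3.2.** *As $\delta\to0$, uniformly in $V$,*
$$2\sigma_\delta^2\,\mathcal L_\delta(V)\to\sum_{i=1}^n\min_j|Ax_i-Vz_j|^2. \tag{1}$$
*If $n\ge d$ and $N\to\infty$, then with probability tending to one, $\hat V^\top A$ is orthogonal for every minimizer $\hat V$ of (1).*

We study the error $\mathcal E=\|\hat V-A\|$ of any such minimizer. Define
$$h=N^{-1/m},\qquad f(y)=h^{-2}\min_j|y-z_j|^2,\qquad S(R)=\sum_{i=1}^nf(Rx_i).$$
Here $h$ is the spacing of the source points. The matrix $\hat R=\hat V^\top A$ minimizes $S$ over $O(d)$, and $\mathcal E=\|\hat R-I\|$.

**Notations.** Matrix norms are Frobenius norms. Integrals and $L^p$ norms on the sphere use the uniform probability measure, and $dR$ is Haar measure. We set $k=d(d-1)/2$, $p=2k$ and $\mathcal B(\theta)=\{R:\|R-I\|\le\theta\}$. For skew-symmetric $\Omega$, let $\partial_\Omega q(y)=\frac{d}{ds}q(e^{s\Omega}y)|_{s=0}$. The spherical Laplacian is $\Delta$. Constants $c,C>0$ may depend on $q$ and $d$. We write $Y=\Theta_P(a)$ if both $Y/a$ and $a/Y$ are tight.

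## 4 The Influence of the Memorized Dataset in the Few-shot Phase

Call $q$ *chiral* if, for some skew-symmetric $\Omega$,
$$\chi(\Omega):=\int q^{-1-4/m}\,\Delta q\;\partial_\Omega q\ne0.$$
This condition is open and dense (Appendix E), and we need it only for small $N$.

**Theorem 4.1.** *Suppose Assumption 3.1 holds, $n,N\to\infty$ and $\log N=o(n)$. Let*
$$r=\min\Big\{\frac1{h\sqrt n},\ \Big[n\log\Big(2+\frac1{nh^4}\Big)\Big]^{-1/4}\Big\}.$$
*Then $\mathcal E=O_P(r+h^2)$. If $N\ge n^{m/6}$ or $q$ is chiral, then $\mathcal E=\Theta_P(r+h^2)$.*

| Memorized samples | Order of the error | Effect of more source data |
|---|---|---|
| $N\le n^{m/6}$ | $N^{-2/m}$ | helps |
| $n^{m/6}\le N\le n^{m/4}$ | $N^{1/m}n^{-1/2}$ | **hurts** |
| $N\gg n^{m/4}$, $\log N=o(n)$ | $(n\log(N^{4/m}/n))^{-1/4}$ | helps logarithmically |

Table 1: The few-shot error for a chiral latent.

The intuition is that $S$ is a bowl of height $n\theta^2$ at distance $\theta$ from the truth, plus noise of size $\sqrt n$ and correlation length $h$. Within one correlation length, the noise has slope $\sqrt n/h$. This moves the minimizer by $1/(h\sqrt n)$, which grows with $N$. Once the displacement exceeds $h$, many separate dips compete for the minimum.

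**Example 4.2.** Let $m=12$. Memorizing $n^2$ samples gives an error of order $n^{-1/3}$. Memorizing $n^3$ gives $n^{-1/4}$, and memorizing $n^{100}$ gives $(n\log n)^{-1/4}$. In the last two cases, deleting almost all the source data improves the rate.

**Corollary 4.3.** *Under the conditions of the lower bound in Theorem 4.1, $\sqrt n\,\mathcal E\to\infty$ in probability. Conversely, for each $\eta>0$ there are $c,C>0$ such that $N=\lceil e^{cn}\rceil$ gives $\mathbb P(\mathcal E>C/\sqrt n)\le\eta$ for all large $n$.*

By passing to subsequences, it suffices to prove Theorem 4.1 when $nh^4$ is bounded below (Section 5) and when $nh^4\to0$ (Section 6).

## 5 More Source Data Can Increase the Few-shot Error

We first separate $f$ into a smooth part and a rough part. Let $v$ be the constant for which a cap of small radius $\theta$ has uniform measure $\sim v\theta^m$. Let $\zeta$ be a standard exponential variable. For $\lambda\in(0,1]$, define
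$$\Psi_\lambda(a)=-\frac1\lambda\log\mathbb E\,e^{-\lambda(\zeta/(va))^{2/m}},\qquad\psi=\Psi_\lambda(q),\qquad w=e^{-\lambda(f-\psi)},\qquad g=\frac{1-w}\lambda .$$
At $\lambda=0$ we take limits, so $g=f-\psi$. This section uses $\lambda=0$, and the next uses $\lambda>0$. Put
$$\gamma(R)=\int g(Rx)q(x)\,dx,\qquad\bar U(R)=\int\psi(Rx)q(x)\,dx .$$

**Lemma 5.1 (Rough Part).** *With probability tending to one over the source sample, the following hold for all $\lambda\in[0,1]$ and $R,R'\in O(d)$.*

*(a) $\int f^p\le C$ and $\int g^2\ge c$.*

*(b) $\|\gamma\|_{C^2}\le Ch^2$. For $\lambda=0$, $\frac d{ds}\gamma(e^{s\Omega})|_{s=0}=c_0h^2\chi(\Omega)+o(h^2)$, where $c_0>0$.*

*(c) $\big|\int g(Rx)g(R'x)q(x)\,dx\big|\le Ch/\|R-R'\|$.*

*(d) $\|g\circ R-g\circ R'\|_2\ge c\min\{1,\|R-R'\|/h\}$.*

**Lemma 5.2 (Smooth Part).** *Uniformly in $\lambda\in[0,1]$ and $R\in O(d)$, $\bar U(R)-\bar U(I)\asymp\|R-I\|^2$.*

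These lemmas give the first two rows of Table 1.

**Theorem 5.3.** *Suppose $n,N\to\infty$ and $nh^4$ is bounded below. Let $r=1/(h\sqrt n)$. Then $\mathcal E=O_P(r+h^2)$. If $h^2=O(r)$ or $q$ is chiral, then $\mathcal E=\Theta_P(r+h^2)$.*

## 6 Dense Memorization: Competing Minima and Posterior Sampling

Now let $L=\log(1/(nh^4))\to\infty$ with $L=o(n)$. Condition on a source sample satisfying Lemma 5.1, and define
$$\kappa(R)=1-\lambda\gamma(R),\qquad w_R(x)=\frac{w(Rx)}{\kappa(R)},\qquad F(R)=\sum_i\log w_R(x_i).$$
Since $\int w_Rq=1$, the variable $e^{F(R)}$ is a likelihood ratio. The loss splits exactly as
$$\lambda S(R)=\lambda U(R)-F(R),\qquad U(R)=\sum_i\psi(Rx_i)-\frac n\lambda\log\kappa(R). \tag{2}$$

We use two scales and a level:
$$r=(nL)^{-1/4},\qquad\rho=h/\sqrt L,\qquad e^u=(r/\rho)^k/\sqrt L .$$
The scale $\rho$ is the width of a high peak of $F$, and $u\sim kL/4$. We choose $\lambda$ so that $n\int w_I\log w_I\,q=u$. Appendix D shows that this is possible and gives $\lambda\asymp\sqrt{L/n}$.

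Each $F(R)$ fluctuates on the scale $\sqrt L$. The next two lemmas nevertheless locate the maximum to within $O(1)$, which is what the matching logarithm requires.

**Lemma 6.1 (No Higher Peak).** *For all $s\in\mathbb R$ and $a\ge\rho/r$, $\mathbb P(\max_{\mathcal B(ar)}F\ge u+s)\le Ca^ke^{-s}$.*

**Lemma 6.2 (A High Peak Exists).** *For fixed $K\ge1$, $\mathbb P(\max_{\mathcal B(Kr)}F<u)\le CK^{-k}+o(1)$.*

**Theorem 6.3.** *If $L\to\infty$ and $L=o(n)$, then $\mathcal E=\Theta_P((nL)^{-1/4})$.*

We can also identify where this second descent ends.

**Theorem 6.4.** *Fix $n\ge d$ and let $N\to\infty$. For almost every $(x_1,\dots,x_n)$, the conditional law of $\hat R$ converges weakly to the probability measure proportional to $\prod_iq(Rx_i)\,dR$.*

In this limit, $\hat V$ is a draw from the posterior of $A$ under the uniform prior, although the model never evaluates $q$. The mechanism resembles the rejection sampler of Rubin (1984): fine-tuning searches its memory for a configuration congruent to the shots.

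### 6.1 Discussion

**Early Stopping Removes the Effect.** The source sample contains enough information for the parametric rate. Keeping $\delta$ fixed recovers that rate, as one expects from the behavior of smoothed empirical measures (Goldfeld et al., 2020).

**Proposition 6.5.** *Fix $\delta>0$ and $T=\infty$. Every minimizer of $\mathcal L_\delta$ has error $O_P(n^{-1/2}+N^{-1/2})$. For the great pre-trained model, in which $q$ replaces the empirical law, the error is $O_P(n^{-1/2})$.*

## 7 Conclusion

A memorizing pre-trained model learns the ground-truth parameter, but it needs more shots. A great model reaches error $\varepsilon$ with order $\varepsilon^{-2}$ shots. For a chiral latent, a memorizing model needs order $\varepsilon^{-3}$ shots at the best polynomial source size, and order $\varepsilon^{-4}/\log N$ at large polynomial source sizes.

**Future Work and Limitation.** Our results concern global minimizers in fixed latent dimension. The sphere avoids tails and boundaries, so the unbounded mixture of [S] is not covered. The transition between $\delta\to0$ and fixed $\delta$ remains open, as does a uniform bound for $\log N\gg n$.

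# Appendix

## A Tools and the Proof of the Reduction

We use three classical facts.

**(T1) Morrey's inequality.** A Lipschitz function $\Phi$ on a ball of radius $\theta\le1$ in $O(d)$ has oscillation at most $C\theta(\operatorname{avg}|\nabla\Phi|^p)^{1/p}$, since $p>k$. The same holds on either component of $O(d)$ with $\theta=1$.

**(T2) Marcinkiewicz–Zygmund.** A centered i.i.d. sum has $L^p$ norm at most $C\sqrt n$ times that of one term. By Sobolev embedding, a centered sum of $n$ i.i.d. uniformly smooth functions therefore has expected $C^1$ norm $O(\sqrt n)$.

**(T3) Berry–Esseen.** Suppose i.i.d. terms have standard deviation $\asymp\tau$ and third absolute central moment $O(\tau^3)$. Their sum lies in a given interval of length $a$ with probability at most $C(1+a/\tau)/\sqrt n$.

**Lemma A.1.** *Let $Y$ be a sum of $n$ centered i.i.d. vectors in $\mathbb R^j$, with covariance $\tau^2(I+o(1))$ and third absolute moment $O(\tau^3)$. Suppose $\tau\to0$ and $n\tau^2\to\infty$. For compactly supported Riemann integrable $\phi$, uniformly in $y$,*
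$$(2\pi n\tau^2)^{j/2}\,\mathbb E\phi(Y-y)=e^{-|y|^2/(2n\tau^2)}\int\phi+o(1).$$

**Proof.** This is the Fourier argument of Stone (1965). Taylor expansion bounds the characteristic function of $Y$ by $e^{-n\tau^2|t|^2/4}$ for $|t|\le c/\tau$. This range eventually contains any compact set. Fourier inversion and dominated convergence then prove the claim for integrable $\phi$ with compactly supported Fourier transform. A general $\phi$ lies between two such functions with arbitrarily close integrals. ∎

**Proof of Lemma 3.2.** The function $s_V$ is the score of $\frac1N\sum_j\mathcal N(e^{-t}Vz_j,\sigma_t^2I)$. The $i$th integrand is the Fisher information of $\mathcal N(e^{-t}Ax_i,\sigma_t^2I)$ relative to this mixture. Both laws follow the forward process, so de Bruijn's identity shows that the integral equals $\mathrm{KL}_\delta-\mathrm{KL}_T$. With $\beta=e^{-\delta}/\sigma_\delta$ and $B=V^\top A$,
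$$\mathrm{KL}_\delta=\beta^2-\mathbb E\log\frac1N\sum_je^{\beta^2\langle Bx_i,z_j\rangle+\beta\langle\xi,z_j\rangle},\qquad\xi\sim\mathcal N(0,I_d). \tag{3}$$
This equals $\frac{\beta^2}2\min_j|Ax_i-Vz_j|^2+O(\beta+\log N)$, which proves (1).

At a minimizer, let $z_{j(i)}$ be the matched points and set $M=\sum_iz_{j(i)}x_i^\top$. Then $B$ maximizes $\langle B,M\rangle$ over all contractions, because that maximum is attained on $O(d)$, which is feasible. Moreover,
$$\sum_i|x_i-B^\top z_{j(i)}|^2\le h^2S(I)=o_P(n).$$
Thus $B^\top M=\sum_ix_ix_i^\top+o_P(n)$ is invertible with probability tending to one. For invertible $M$, the only maximizing contraction is its orthogonal polar factor. ∎

## B The Proof for the Source Sample

**Proof of Lemma 5.1.** *One point.* Let $\pi(y,s)$ be the $q$-mass of the cap $\{z:|z-y|^2\le h^2s\}$. Then
$$\mathbb P(f(y)>s)=(1-\pi(y,s))^N\le e^{-cs^{m/2}}.$$
A union bound over an $h$-net gives $\max f\le\log^2N$ with probability tending to one. So within this proof we may replace $f$ by $\min\{f,\log^2N\}$.

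Taylor expansion gives $N\pi=vs^{m/2}[q+h^2s(a\Delta q+a'q)+O(h^4s^2)]$, where $a>0$ and $a'$ depend only on $m$. Hence, for $s<\log^2N$,
$$\mathbb P(f(y)>s)=e^{-vqs^{m/2}}\big[1-vh^2s^{1+m/2}(a\Delta q+a'q)\big]+O(h^3). \tag{4}$$
The leading term is the tail of $(\zeta/(vq))^{2/m}$.

The variable $g(y)$ is a strictly increasing function of $f(y)$, with derivative $w\le C$. By the definition of $\psi$, it has mean zero under the leading term of (4). Therefore $\mathbb Eg(y)=O(h^2)$, $\mathbb Eg(y)^2\ge c$ and $\mathbb Ef(y)^p\le C$. For $\lambda=0$, integrating (4) gives
$$\mathbb Eg=-h^2\big(c_0q^{-1-4/m}\Delta q+c_1q^{-4/m}\big)+o(h^2).$$

Write $\gamma(R)=\int g(y)q(R^\top y)\,dy$, so that derivatives fall on $q$. Every smooth function of $q$ integrates to zero against $\partial_\Omega q$. Thus (a) and (b) hold for the expectations.

*Two points.* If the caps defining $\pi=\pi(y,s)$ and $\pi'=\pi(y',s')$ are disjoint, the joint tail of $(f(y),f(y'))$ is $(1-\pi-\pi')^N$. This differs from the product of the tails by at most $N\pi\pi'=O(h^3)$. Otherwise $\max\{s,s'\}\ge|y-y'|^2/(4h^2)$, and both quantities are at most $e^{-c\max\{s,s'\}^{m/2}}$. Hoeffding's covariance identity gives
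$$|\mathbb Eg(y)g(y')|\le C\big(h^2+e^{-c|y-y'|/h}\big).$$
For a top singular vector $e$ of $R-R'$, we have $|(R-R')x|\ge\|R-R'\|\,|\langle e,x\rangle|/\sqrt d$. Integrating over $x$ proves (c) for the expectation.

*Concentration.* Moving one source point changes $f$ only on two caps of radius $h\log N$. It therefore changes the integrals in (a) and (c), and the derivatives of $\gamma$ up to order two, by at most $N^{-1}\log^CN$. By McDiarmid's inequality, each is within $N^{-1/2}\log^{C+1}N$ of its mean, except with probability $2e^{-c\log^2N}$.

This deviation is $o(h^2)$ because $m\ge5$. All these quantities are Lipschitz in $(\lambda,R,R')$ with constants polynomial in $N$. A union bound over a net proves (a)–(c).

*Part (d).* By (a) and (c), the claim holds when $\|R-R'\|\ge K_0h$, for a large constant $K_0$. By invariance, we may take $R'=I$. If $0<\|R-I\|<K_0h$, some $j\le Ch/\|R-I\|$ satisfies $\|R^j-I\|\ge K_0h$. Then
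$$c\le\|g\circ R^j-g\|_2\le j\,\|g\circ R-g\|_2 .\qquad∎$$

**Proof of Lemma 5.2.** On the range of $q$, we have $-C\le\Psi_\lambda'\le-c$. If $G'=-\Psi_\lambda$, then
$$G(a)-G(b)+\Psi_\lambda(b)(a-b)\asymp(a-b)^2.$$
Put $a=q(x)$ and $b=q(Rx)$, and integrate. Rotation invariance gives $\bar U(R)-\bar U(I)\asymp\|q-q\circ R\|_2^2$.

If $\partial_\Omega q=0$, then every $e^{s\Omega}$ preserves $q$, so $\Omega=0$. Hence $\|q-q\circ R\|_2\asymp\|R-I\|$ near $I$. Compactness and Assumption 3.1 extend this to all of $O(d)$. ∎

## C The Proof for Sparse Memorization

**Proof of Theorem 5.3.** Condition on a source sample satisfying Lemma 5.1, and take $\lambda=0$. Constants here may also depend on the lower bound for $nh^4$, which gives $r\le Ch$. Put $\bar r=r+h^2$.

The mean of $S$ is $n\bar S$, where $\bar S=\bar U+\gamma$. Let $Y=S-n\bar S$. Since $|\nabla f|\le2\sqrt f/h$, (T1) and (T2) give, for every $\theta$,
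$$\mathbb E\sup_{\mathcal B(\theta)}|Y(R)-Y(I)|\le C\sqrt n\,\theta/h=Cnr\theta. \tag{5}$$
At distance $\theta$ from $I$, Lemmas 5.1(b) and 5.2 give
$$\bar S(R)-\bar S(I)\ge c\theta^2-Ch^2\theta. \tag{6}$$

*Upper bound.* For large $j$, (5), (6) and Markov's inequality show that the shell $2^j\bar r<\theta\le2^{j+1}\bar r$ contains a minimizer with probability at most $C2^{-j}$. Summing over $j$ gives $\mathcal E=O_P(\bar r)$.

*Lower bound.* By (5) and (6), $\mathbb E[S(I)-\min_{\mathcal B(\epsilon\bar r)}S]\le C\epsilon n\bar r^2$. It therefore suffices to prove that $S(I)-\min S\ge c'n\bar r^2$ with limiting probability as close to one as we wish, for small enough $c'$. Passing to subsequences leaves two cases.

*Case 1: $h^2=O(r)$.* Let $Q=e^{\theta\Omega}$, where $\|\Omega\|=1$, $\theta=sr$ and $s$ is a small constant. Define
$$D_1=S(Q)-S(Q^{-1}),\qquad D_2=S(Q)+S(Q^{-1})-2S(I).$$
A summand of $D_1$ has mean $O(\theta)$ and $L^3$ norm $O(\theta/h)$. Its smooth part is $O(\theta)$, so Lemma 5.1(d) shows that its standard deviation is at least $c\theta/h$. By (T3),
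$$\mathbb P(|D_1|\le\eta\,snr^2)\le C\eta+o(1).$$

The summand of $D_2$ is $b=f\circ Q+f\circ Q^{-1}-2f$. If $z$ is the source point nearest to $y$, then
$$h^2b(y)\le-2\langle(Q+Q^{-1}-2I)y,z\rangle\le C\theta^2.$$
Since $\int b=0$, this gives $\|b\|_1\le C\theta^2/h^2$. Also $\|b\|_3\le C\theta/h$, so interpolation gives $\|b\|_2\le C(\theta/h)^{5/4}$. The mean of $D_2$ is $O(n\theta^2)$, because $\bar S$ is bounded in $C^2$. Using $r\le Ch$, we obtain $\mathbb E|D_2|\le Cs^{5/4}nr^2$.

Consequently,
$$S(I)-\min S\ge(|D_1|-D_2)/2\ge\eta snr^2/4$$
with probability at least $1-C\eta-Cs^{1/4}/\eta-o(1)$. Choose $\eta$ small, and then $s$ small.

*Case 2: $r=o(h^2)$ and $q$ is chiral.* Choose $\Omega$ with $\chi(\Omega)<0$, and let $Q=e^{sh^2\Omega}$. Lemmas 5.1(b) and 5.2 give $\bar S(Q)-\bar S(I)\le(-cs+Cs^2)h^4$, which is negative for small $s$. By (5), the random part of $S(Q)-S(I)$ is $O_P(nrh^2)=o_P(nh^4)$. ∎

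## D The Proof for Dense Memorization

**Choice of $\lambda$.** Let $H(s)=s\log s-s+1$ and
$$\mu(R)=n\int w_R\log w_R\,q=n\int H\big(w(y)/\kappa(R)\big)\,q(R^\top y)\,dy.$$
We have $0<w_R\le C$ and
$$w_R(x)-1=-\lambda\,(g(Rx)-\gamma(R))/\kappa(R). \tag{7}$$
Since $H(s)\asymp(s-1)^2$ on $[0,C]$, it follows that $\mu(R)\asymp n\lambda^2$. As $u=o(n)$, continuity gives a $\lambda$ with $\mu(I)=u$. Then $\lambda\asymp\sqrt{L/n}\to0$ and $n\lambda\asymp r^{-2}$.

Differentiating the second formula for $\mu$ gives $|\nabla\mu|\le CL$. Since $r\sqrt L=(L/n)^{1/4}\to0$,
$$\mu(R)=u+o(\sqrt L)\quad\text{on }\mathcal B(Kr). \tag{8}$$

**Tilted laws.** We will draw the shots from densities proportional to $w_Rq$, $\sqrt{w_Rw_{R'}}\,q$ or $w_Rw_{R'}q$. Write $\mathbb E_R$ for expectation under the first. Each density is bounded and equals $q+O(\lambda)$ in $L^2$. Also $f-\psi=g+O(\lambda)$ in $L^4$.

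So under each law, $\log w_R$ has third absolute central moment $O(\lambda^3)$ and variance
$$\lambda^2\Big(\int g(Rx)^2q(x)\,dx+o(1)\Big)\asymp\lambda^2.$$
By (T3), a sum of at least $n/3$ such terms satisfies
$$\mathbb P(\text{the sum lies in a given unit interval})\le C/\sqrt L. \tag{9}$$

**Proof of Lemma 6.1.** Let $\Phi=\min\{1,(F-u-s+1)_+\}$. Apply (T1) on a ball of radius $\rho$ around a point where $\Phi=1$. This gives
$$\mathbf 1\Big\{\max_{\mathcal B(ar)}F\ge u+s\Big\}\le C\rho^{-k}\int_{\mathcal B(2ar)}\mathbf 1\{F\ge u+s-1\}\,(1+\rho^p|\nabla F|^p)\,dR. \tag{10}$$

Fix $R$. Differentiating $\int w_Rq=1$ gives $\mathbb E_R\nabla\log w_R=0$. The $L^p$ norm of $\nabla\log w_R$ is $O(\lambda/h)$. Split the shots into two halves, so that $F=F_1+F_2$. By (T2),
$$\mathbb E_R|\nabla F_j|^p\le C(\sqrt n\lambda/h)^p\le C\rho^{-p}.$$
Condition on one half and apply (9) to the other. For every unit interval $J$, this gives
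$$\mathbb E_R\big[\mathbf 1\{F(R)\in J\}(1+\rho^p|\nabla F(R)|^p)\big]\le C/\sqrt L.$$

The original law has density $e^{-F(R)}$ relative to the tilted law. Summing over unit intervals bounds the expected integrand in (10) by $Ce^{-u-s}/\sqrt L$. The ball has volume at most $C(ar)^k$, and the definition of $u$ finishes the proof. ∎

**Proof of Lemma 6.2.** Let $J=[u,u+1]$ and $W=\int_{\mathcal B(Kr)}\mathbf 1\{F(R)\in J\}\,dR$. Put $\tau^2=\lambda^2\int g^2q$. Lemma A.1 and (8) give, uniformly on $\mathcal B(Kr)$,
$$\mathbb P(F(R)\in J)=\mathbb E_R[e^{-F(R)};F(R)\in J]=(1+o(1))\,p_0,$$
where
$$p_0=\frac{e^{-u}(1-e^{-1})}{\sqrt{2\pi n\tau^2}}\asymp(\rho/r)^k.$$
Thus $\mathbb EW\asymp K^k\rho^k$. For the second moment, let $\theta=\|R-R'\|$, and let $p_{R,R'}$ be the probability that both $F(R)$ and $F(R')$ lie in $J$.

*Near pairs: $\theta\le hL^2$.* By (7) and Lemma 5.1(b,d), $\|w_R-w_{R'}\|_2\ge c\lambda\min\{1,\theta/h\}$. The weights are bounded, so
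$$\int\sqrt{w_Rw_{R'}}\,q\le1-c\lambda^2\min\{1,\theta^2/h^2\}.$$
On the event in question, $e^{(F(R)+F(R'))/2}\ge e^u$. Tilting by $\sqrt{w_Rw_{R'}}$ and using (9) gives
$$p_{R,R'}\le Cp_0\,e^{-cL\min\{1,\theta^2/h^2\}}.$$
The integral over these $R'$ is at most $Cp_0(\rho^k+(hL^2)^ke^{-cL})\le Cp_0\rho^k$.

*Far pairs: $\theta>hL^2$.* By (7) and Lemma 5.1(b,c), $\int w_Rw_{R'}q=1+O(\lambda^2/L^2)$, whose $n$th power tends to one. Under the tilt by $w_Rw_{R'}$, the vector $(\log w_R,\log w_{R'})$ has covariance $\tau^2(I+o(1))$. Apply Lemma A.1 with $\phi(s,s')=e^{-s-s'}\mathbf 1_{[0,1]^2}$, and bound the Gaussian factor by one. This gives $p_{R,R'}\le(1+o(1))p_0^2$, uniformly over far pairs.

Hence $\mathbb EW^2\le(1+o(1))(\mathbb EW)^2+C\rho^k\mathbb EW$. Chebyshev's inequality gives $\mathbb P(W=0)\le CK^{-k}+o(1)$. ∎

**Proof of Theorem 6.3.** By (T2) and Lemma 5.1(b), $\|U-n\bar U\|_{C^1}=O_P(\sqrt n+nh^2)$. This is $o_P(nr)$, since $L=o(n)$ and $h/r=(Le^{-L})^{1/4}\to0$. Lemma 5.2 then shows that, with probability tending to one, every $R$ at distance $\theta$ from $I$ satisfies
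$$c(\theta/r)^2-1\le\lambda(U(R)-U(I))\le C(\theta/r)^2+1.$$

Use (2) to compare $\hat R$ with the peak supplied by Lemma 6.2. Outside an event of probability $CK^{-k}+o(1)$,
$$F(\hat R)\ge u-K'+c(\mathcal E/r)^2,\qquad K'=CK^2+2.$$
Apply Lemma 6.1, first to a small ball and then to shells of width $r$:
$$\mathbb P(\mathcal E\le\epsilon r)\le CK^{-k}+C\epsilon^ke^{K'}+o(1),$$
$$\mathbb P(\mathcal E\ge Mr)\le CK^{-k}+C\sum_{j\ge M}(j+1)^ke^{K'-cj^2}+o(1).$$
Choose $K$ large, and then $\epsilon$ small and the integer $M$ large. ∎

**Proof of Corollary 4.3.** The first claim holds because $r\sqrt n\to\infty$. For the second, the last display gives an $M$, depending only on $\eta,q,d$, such that $\limsup\mathbb P(\mathcal E>M(nL)^{-1/4})<\eta$ along every sequence with $L\to\infty$ and $L=o(n)$.

Suppose that for every $c>0$, this probability exceeded $\eta$ for infinitely many $n$ when $N=\lceil e^{cn}\rceil$. A diagonal sequence with $c\to0$ would contradict the bound just stated. So some $c$ works, and for that $c$ we have $L\asymp n$. ∎

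## E The Proofs for Posterior Sampling, Early Stopping and Chirality

**Proof of Theorem 6.4.** Almost surely, any $d$ of the $x_i$ are linearly independent, and no nontrivial permutation of $x=(x_1,\dots,x_n)$ is congruent to $x$. For $y\in(\mathbb S^m)^n$, let $\epsilon(y)=\min_R|y-Rx|$, with minimizer $R(y)$. Then $\hat R=R(\hat y)$, where $\hat y$ minimizes $\epsilon$ over $n$-tuples of source points.

Define $e_N$ by $N^ne_N^{nm-k}=1$. For fixed $K$, call a tuple *good* if $\epsilon\le Ke_N$. For large $N$, a good tuple has distinct entries, and none of its nontrivial permutations is good.

Under the uniform law on $(\mathbb S^m)^n$, rotation invariance makes $R(y)$ Haar distributed and independent of $\epsilon(y)$. The orbit of $x$ has codimension $nm-k$. Near this orbit, $\prod_iq(y_i)=(1+o(1))\prod_iq(R(y)x_i)$. So the intensity of the points $(\epsilon/e_N,R)$ from good tuples converges to
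$$c\;d(s^{nm-k})\otimes\prod_iq(Rx_i)\,dR\qquad\text{on }[0,K]\times O(d). \tag{11}$$

Next, fix the entries of a tuple in $j$ positions, where $0<j<n$. The corresponding $j$ shots have an orbit of dimension $k_j=\sum_{i\le j}(d-i)_+$, and $k_j>jk/n$. The rotations compatible with a good completion lie within $O(e_N)$ of a coset of their stabilizer. They are therefore covered by $O(e_N^{k_j-k})$ balls of radius $e_N$. The expected number of good completions is at most
$$CN^{n-j}e_N^{(n-j)m+k_j-k}=Ce_N^{k_j-jk/n}\to0.$$

Tuples with no common point are independent. By Arratia et al. (1989, Theorem 2), a family of indicators with such a dependency structure is within $C(b_1+b_2)$, in total variation, of independent Poisson variables with the same means. Here $b_1$ sums products of probabilities over overlapping pairs, and $b_2$ sums joint probabilities over distinct overlapping pairs. We have $b_1=O(1/N)$, and the last display gives $b_2\to0$.

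Applying this to finite partitions of $[0,K]\times O(d)$ shows that the points converge to a Poisson process with intensity (11). This intensity is a product, so the mark $R$ of the lowest point has the claimed law. Let $K\to\infty$. ∎

**Proof of Proposition 6.5.** The loss is the sum of (3) over the shots. For $n\ge d$ and $N>d$, it is almost surely strictly concave in $B$. So every minimizer is an extreme contraction, that is, an orthogonal matrix $R$.

Write the loss as $\sum_i\ell_N(Rx_i)$, and let $\ell$ be the analogue of $\ell_N$ with $q$ in place of the empirical law. The exponentials in (3), their derivatives and their reciprocals are bounded by $Ce^{C|\xi|}$. Hence (T2) gives $\|\ell_N-\ell\|_{C^1}=O_P(N^{-1/2})$. It follows that the average loss is within $O_P(n^{-1/2}+N^{-1/2})$ of $\bar\ell(R)=\int\ell(Rx)q(x)\,dx$ in $C^1$.

Let $q_\delta$ be the noised latent law. Pinsker's inequality gives
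$$\bar\ell(R)-\bar\ell(I)=\mathrm{KL}(q_\delta\circ R^\top\,\|\,q_\delta)\ge\tfrac12\|q_\delta\circ R^\top-q_\delta\|_{L^1(\mathbb R^d)}^2\ge c\|R-I\|^2.$$
The last step follows as in Lemma 5.2, because Gaussian convolution is injective. Comparing a minimizer with $I$ proves the first bound. For the great model, $\ell_N=\ell$. ∎

**Chirality is generic.** Let $\phi=y_1+y_1y_2$ and $\partial_\Omega=y_1\partial_2-y_2\partial_1$. Then $\Delta\phi=-m\phi-(m+2)y_1y_2$. Integration by parts gives
$$\int\Delta\phi\,\partial_\Omega\phi=0,\qquad\int\phi\,\Delta\phi\,\partial_\Omega\phi=\frac{m+2}2\int y_1^2(y_1^2-y_2^2)>0.$$
Expanding $\chi$ to third order in $\epsilon$ shows that $1+\epsilon\phi$ is chiral for small $\epsilon\ne0$. Along the segment from any positive smooth density to this one, $\chi(\Omega)$ is analytic and not identically zero. So chiral densities are dense. Since $\chi$ is continuous in $C^2$, they also form an open set. ∎
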